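# A SHORT CONVERGENCE PROOF FOR THE TWO-POINT MODULUS-BASED MATRIX SPLITTING ITERATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract** We give short, self-contained proofs of the four theorems of Fang, Gu and Qiao on the two-point modulus-based matrix splitting iteration for the linear complementarity problem. Each follows from one contraction inequality, which also yields existence and uniqueness of the solution. For their M-matrix and $H_+$-matrix splittings, with parameter matrix at least the diagonal of the system matrix, the inequality is checked in a weighted maximum norm. For a splitting $A=M-N$ with $M$ symmetric and $\|N\|_2<\lambda_{\min}(M)$, and a scalar parameter above an explicit threshold, it is checked in the Euclidean norm. In this case two of their hypotheses become unnecessary. Their quasi-optimal parameters are also recovered.

**Keywords** Linear complementarity problem, matrix splitting, contraction, convergence.

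**MSC(2010)** 65F10, 65F50, 90C33.

## 1. Introduction

Given $A=(a_{ij})\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(A,q)$ asks for $z\in R^n$ such that

$$z\ge 0,\qquad r=Az+q\ge 0,\qquad z^{\mathrm T}r=0. \tag{1.1}$$

Its sources include quadratic programs, games and discretized free boundary problems [5].

Modulus-based methods replace (1.1) by an equation involving $|x|$. They begin with van Bokhoven [2]. Dong and Jiang [7] added a parameter, and Bai [1] combined the approach with matrix splittings. Wu and Li [18] proposed a two-sweep version, in which each iterate depends on the previous two. It was extended in [11, 14, 15]; see [10] for a recent survey. Fang, Gu and Qiao [8] call it the two-point modulus-based (TPMB) method, and prove four theorems on its convergence and parameters.

The proofs in [8] rest on unique solvability for P-matrices and on a criterion from [18] involving a block matrix of order $2n$. For $H_+$-matrices they also need the inequality $|H^{-1}|\le\langle H\rangle^{-1}$, the convergence theorem for M-splittings and the monotonicity of the spectral radius. The closest argument to ours that we know is that of Li, Wang and Liu [11], for a relaxed variant with H-compatible splittings. They use diagonal scaling and Hu's norm bound [9], but still pass through a solvability theorem, the block matrix and the inequality for $|H^{-1}|$.

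In this paper we estimate the new iterate directly from the linear system that defines it, and none of these results is needed. For $H_+$-matrices the estimate comes from a single row. In the symmetric case it is one triangle inequality, and the case analysis of [8] reduces to the crossing of two monotone functions. We prove Theorems 3.1–3.4 and Corollary 3.1 of [8] in full, under the same numbers. The only tools taken for granted are Banach's fixed point theorem, the spectral theorem, the Neumann series and the bound of a spectral radius by an induced norm.

The individual devices are classical. Lemma 3.1 is a simple case of the Prešić-type contraction principle [4], and weighted maximum norms for delayed iterations go back to [3]. The one-row estimate is the argument behind the bounds of Varah [16] and Hu [9]; scaling was used for one-point methods in [12]. The Euclidean estimate and the parameter $\sqrt{\lambda_{\min}\lambda_{\max}}$ have one-point antecedents in [1, 7], and the optimality of Gauss–Seidel has one in [6]. The comparison in Theorem 3.4 is a case of the comparison theorem for regular splittings [13, 17], which we prove directly. Our contribution is the shorter route and the weaker hypotheses of Theorem 3.2.

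Section 2 fixes the method and notation, and Section 3 contains the theorems and proofs. Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminary

Throughout, $A=M-N$, $D=\operatorname{diag}(A)$, $\Omega=\operatorname{diag}(\omega_i)$ is a positive diagonal matrix and $\gamma>0$. Inequalities and absolute values are entrywise, and $\mathbf 1=(1,\dots,1)^{\mathrm T}$. The formulas

$$z=\frac1\gamma(|x|+x),\qquad r=\frac1\gamma\Omega(|x|-x)$$

define, coordinate by coordinate, a bijection from $R^n$ onto the pairs $z,r\ge0$ with $z^{\mathrm T}r=0$. Under it, $r=Az+q$ rearranges to

$$(\Omega+M)x=Nx+(\Omega-A)|x|-\gamma q. \tag{2.1}$$

Thus the solutions of (1.1) and (2.1) correspond one to one [1].

**Method 2.1** (TPMB [18]). Starting from $x^{(0)},x^{(1)}\in R^n$, compute

$$(\Omega+M)x^{(k+1)}=Nx^{(k)}+(\Omega-A)|x^{(k-1)}|-\gamma q,\qquad z^{(k)}=\frac1\gamma\big(|x^{(k)}|+x^{(k)}\big).$$

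We say that the method *converges globally* if $\Omega+M$ is nonsingular, (1.1) has exactly one solution $z^*$ for each $q$, and $z^{(k)}\to z^*$ for all initial vectors. As in [8], a parameter is *quasi-optimal* if it minimizes a specified convergence bound, which need not equal the actual rate.

A *Z-matrix* has nonpositive off-diagonal entries. An *M-matrix* is a Z-matrix with a nonnegative inverse. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an *$H_+$-matrix* if its diagonal is positive and $\langle A\rangle$ is an M-matrix. The splitting is an *H-splitting* if $\langle M\rangle-|N|$ is an M-matrix.

A norm is *monotone* if $|x|\le|y|$ implies $\|x\|\le\|y\|$. We use two such norms, the Euclidean norm and

$$\|x\|_v=\max_i |x_i|/v_i\qquad(v>0).$$

For completeness we include the proof of the following standard fact.

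**Lemma 2.1.** *A Z-matrix $K$ is an M-matrix if and only if $Kv>0$ for some $v>0$.*

**Proof.** If $K^{-1}\ge O$, take $v=K^{-1}\mathbf 1$, which is positive since $K^{-1}$ has no zero row. Conversely, suppose $v>0$, $Kv>0$ and $Ku\ge0$. Let $t=\min_j u_j/v_j$ be attained at $i$. Then $0\le(Ku)_i\le t(Kv)_i$, so $t\geq0$ and $u\ge0$. Hence $Ku=0$ forces $u=0$, and the columns of $K^{-1}$ are nonnegative. □

## 3. Main results

Every convergence statement below is an application of the next lemma.

**Lemma 3.1.** *Suppose that, for a monotone norm and some $0\le\theta<1$,*

$$(\Omega+M)u=Nx+(\Omega-A)y\quad\Longrightarrow\quad\|u\|\le\theta\max\{\|x\|,\|y\|\} \tag{3.1}$$

*for all $u,x,y\in R^n$. Then Method 2.1 converges globally. If $x^*$ solves (2.1) and $\varepsilon_k=\|x^{(k)}-x^*\|$, then*

$$\|z^{(k)}-z^*\|\le\frac2\gamma\,\varepsilon_k\le\frac2\gamma\,\theta^{\lfloor k/2\rfloor}\max\{\varepsilon_0,\varepsilon_1\}. \tag{3.2}$$

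**Proof.** Taking $x=y=0$ shows that $\Omega+M$ is nonsingular. Write the iteration as $x^{(k+1)}=T(x^{(k)},x^{(k-1)})$. Since $\big||y|-|y'|\big|\le|y-y'|$, condition (3.1) gives

$$\|T(x,y)-T(x',y')\|\le\theta\max\{\|x-x'\|,\|y-y'\|\}.$$

So $x\mapsto T(x,x)$ is a contraction, and its fixed point $x^*$ is the unique solution of (2.1). The same inequality gives $\varepsilon_{k+1}\le\theta\max\{\varepsilon_k,\varepsilon_{k-1}\}$. Now (3.2) follows by induction and from $|z^{(k)}-z^*|\le\frac2\gamma|x^{(k)}-x^*|$. □

**Theorem 3.1.** *Let $A$ and $M$ be M-matrices, $\Omega\ge D$ and $(\Omega+M)^{-1}N\ge O$. Then Method 2.1 converges globally.*

**Proof.** By Lemma 2.1, $\Omega+M$ is an M-matrix. Also $\Omega-A\ge O$, so both

$$B=(\Omega+M)^{-1}N,\qquad C=(\Omega+M)^{-1}(\Omega-A) \tag{3.3}$$

are nonnegative. For $v=A^{-1}\mathbf 1>0$, the identity $N+\Omega-A=\Omega+M-2A$ gives

$$(B+C)v=v-2(\Omega+M)^{-1}\mathbf 1<v.$$

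Since $|Bx+Cy|\le\max\{\|x\|_v,\|y\|_v\}\,(B+C)v$, condition (3.1) holds with $\theta=\|(B+C)v\|_v<1$. □

We next take $\Omega=\omega I$. The bound to be minimized is the one in [8]:

$$\bar\delta(\omega)=2\tau\|(\omega I+M)^{-1}\|_2+\|(\omega I+M)^{-1}(\omega I-M)\|_2 .$$

**Theorem 3.2.** *Let $M$ be symmetric, with smallest eigenvalue $a$ and largest eigenvalue $b$, and let $\|N\|_2\le\tau<a$. Then Method 2.1 with $\Omega=\omega I$ converges globally for every*

$$\omega>\omega_L=\frac{\tau-a+\sqrt{(a-\tau)^2+4b\tau}}{2}.$$

*The value $\omega=\sqrt{ab}$ lies in this range and is the unique minimizer of $\bar\delta$ on $(0,+\infty)$. If $M=sI$, then $\omega_L=\tau$ and the minimizer is $s$.*

**Proof.** The equation in (3.1) reads

$$u=(\omega I+M)^{-1}\big[N(x+y)+(\omega I-M)y\big],$$

so $\|u\|_2\le\bar\delta(\omega)\max\{\|x\|_2,\|y\|_2\}$. Since $(\omega-\lambda)/(\omega+\lambda)$ decreases with $\lambda>0$, the spectral theorem gives $\bar\delta=\max\{f,g\}$, where

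$$f(\omega)=\frac{\omega-a}{\omega+a}+\frac{2\tau}{\omega+a}=1-\frac{2(a-\tau)}{\omega+a},\qquad g(\omega)=\frac{b-\omega}{b+\omega}+\frac{2\tau}{\omega+a}.$$

We always have $f<1$. The inequality $g<1$ is equivalent to $\omega^2+(a-\tau)\omega-b\tau>0$, that is, to $\omega>\omega_L$. Lemma 3.1 therefore applies in this range.

The function $f$ is strictly increasing, $g$ is strictly decreasing, and they agree at $\sqrt{ab}$. This point is thus the unique minimizer, and there $\bar\delta=f<1$. If $a=b=s$, the quadratic factors as $(\omega-\tau)(\omega+s)$. □

**Remark 3.1.** Since $\|N\|_2\le\|\,|N|\,\|_2$, the choice $\tau=\|\,|N|\,\|_2$ gives both parts of [8, Theorem 3.2]. That theorem also assumes that $M$ is an M-matrix, and that taking absolute values of the entries of $(\omega I+M)^{-1}(\omega I-M)$ preserves its spectral norm. Neither assumption is needed here, because absolute values are applied only to vectors.

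We turn to $H_+$-matrices, and put

$$\widehat M=\Omega+\langle M\rangle,\qquad \widehat N=|N|+|\Omega-A|.$$

**Theorem 3.3.** *Let $A$ have positive diagonal, let $K=\langle M\rangle-|N|+\langle A\rangle$ be an M-matrix, and let $\Omega\ge D$. Then Method 2.1 converges globally.*

**Proof.** Take $v>0$ with $Kv>0$. Each $m_{ii}$ is positive, since $m_{ii}\le0$ would give $k_{ii}=0$ and $(Kv)_i\le0$. From $|\Omega-A|=\Omega-\langle A\rangle$ we get $\widehat M-\widehat N=K$. Hence $0\le\widehat Nv<\widehat Mv$, and

$$\theta=\max_i\frac{(\widehat Nv)_i}{(\widehat Mv)_i}<1. \tag{3.4}$$

Let $u,x,y$ satisfy the equation in (3.1), and choose $i$ with $|u_i|=\|u\|_v\,v_i$. Row $i$ of that equation gives

$$\|u\|_v\,(\widehat Mv)_i\le(\omega_i+m_{ii})|u_i|-\sum_{j\ne i}|m_{ij}||u_j|\le\big|\big(Nx+(\Omega-A)y\big)_i\big|\le\max\{\|x\|_v,\|y\|_v\}\,(\widehat Nv)_i .$$

Dividing by $(\widehat Mv)_i$ proves (3.1). □

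In [8, Theorem 3.3], $A$ and $M$ are also assumed to be $H_+$-matrices. This is automatic, since $K\le2\langle A\rangle$ and $K\le2\langle M\rangle$.

**Corollary 3.1.** *Let $A$ have positive diagonal, let $A=M-N$ be an H-splitting, and let $\Omega\ge D$. Then Method 2.1 converges globally.*

**Proof.** The triangle inequality gives $\langle A\rangle\ge\langle M\rangle-|N|$, so $K\ge2(\langle M\rangle-|N|)$. By Lemma 2.1, $K$ is an M-matrix, and Theorem 3.3 applies. □

Write $A=D-L-U$, with $L$ strictly lower and $U$ strictly upper triangular. The accelerated over-relaxation (AOR) splitting is

$$M=\frac1\alpha(D-\beta L),\qquad N=\frac1\alpha\big[(1-\alpha)D+(\alpha-\beta)L+\alpha U\big]. \tag{3.5}$$

The case $\alpha=\beta=1$ is Gauss–Seidel. The bound minimized in [8] is the spectral radius $\varrho(\Omega,\alpha,\beta)=\rho(\widehat M^{-1}\widehat N)$.

**Theorem 3.4.** *Let $A$ be an $H_+$-matrix, $0\le\beta\le\alpha\le1$, $\alpha\ne0$ and $\Omega\ge D$. Then Method 2.1 with the splitting (3.5) converges globally, and*

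$$\varrho(\Omega_0,1,1)\le\varrho(\Omega,\alpha,\beta)<1$$

*for every diagonal $\Omega_0$ with $D\le\Omega_0\le\Omega$. In particular, within this parameter range:*

*(i) for fixed $\Omega$, the choice $\alpha=\beta=1$ is quasi-optimal;*

*(ii) for $\Omega=\omega D$ with $\omega\ge1$, the choice $\omega=\alpha=\beta=1$ is quasi-optimal.*

**Proof.** By (3.5), $\langle M\rangle-|N|=\langle A\rangle$. So $K=2\langle A\rangle$ for all admissible parameters, and Theorem 3.3 gives convergence. With $v$ as in its proof, $\widehat Mv>0$, so $\widehat M^{-1}\ge O$ by Lemma 2.1. Thus, for any $w>0$,

$$(t\widehat M-\widehat N)w>0\ \Longrightarrow\ \widehat M^{-1}\widehat Nw<tw\ \Longrightarrow\ \varrho<t, \tag{3.6}$$

because the matrix norm induced by $\|\cdot\|_w$ bounds the spectral radius. Taking $w=v$ and $t=1$ gives $\varrho<1$.

Let the subscript $0$ refer to the parameters $(\Omega_0,1,1)$. As $K=K_0$, we have

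$$E:=\widehat N-\widehat N_0=\widehat M-\widehat M_0=\Omega-\Omega_0+\Big(\frac1\alpha-1\Big)D+\Big(1-\frac\beta\alpha\Big)|L|\ge O.$$

For $\varrho<t<1$, set

$$w=(t\widehat M-\widehat N)^{-1}\mathbf 1=\sum_{j\ge0}t^{-j-1}(\widehat M^{-1}\widehat N)^j\widehat M^{-1}\mathbf 1>0.$$

Then $(t\widehat M_0-\widehat N_0)w=\mathbf 1+(1-t)Ew>0$, so $\varrho_0<t$ by (3.6). Letting $t\downarrow\varrho$ gives $\varrho_0\le\varrho$. Parts (i) and (ii) are the cases $\Omega_0=\Omega$ and $\Omega_0=D$. □

**Remark 3.2.** The four criteria in [8, Lemma 3.1] were not used above, but they also follow from Lemma 3.1. Let $\Omega+M$ be nonsingular, take $B,C$ from (3.3), and put $F=(\Omega+M)^{-1}(\Omega-M)$. For an induced norm, the criteria are

$$\rho\begin{pmatrix}|B|&|C|\\ I&O\end{pmatrix}<1,\qquad \rho(|B|+|C|)<1,\qquad \|\,|B|\,\|+\|\,|C|\,\|<1,\qquad 2\|\,|B|\,\|+\|\,|F|\,\|<1.$$

If $G\ge O$ and $\rho(G)<1$, then $v=\sum_{j\ge0}G^j\mathbf 1>0$ satisfies $Gv<v$. Hence each criterion supplies $v>0$ with $(|B|+|C|)v<v$:

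- For the first, the block matrix gives $v,w>0$ with $|B|v+|C|w<v<w$.
- For the second and third, take $G=|B|+|C|$.
- For the fourth, take $G=2|B|+|F|\ge|B|+|C|$.

The last step in the proof of Theorem 3.1, with $|B|+|C|$ in place of $B+C$, then gives (3.1).

## 4. Numerical examples

Both examples are exact calculations.

**Example 4.1.** Let

$$A=\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\qquad M=\Omega=3I,\qquad N=\begin{pmatrix}2&2\\2&-2\end{pmatrix}.$$

With $\tau=\|N\|_2=2\sqrt2<3$, Theorem 3.2 gives global convergence, and $\theta=2\sqrt2/3$. On the other hand, $B=C=N/6$ and $\rho(|B|+|C|)=4/3$, so all four criteria in Remark 3.2 fail. Theorem 3.2 therefore covers cases that those criteria do not.

**Example 4.2.** Let $A=\operatorname{tridiag}(-\sigma,1+2\sigma,-\sigma)$ with $\sigma>0$ and $n\ge3$, the option pricing matrix of [8, Example 4.4]. For the Gauss–Seidel splitting with $\Omega=D$, we have $\widehat M=2D-|L|$ and $\widehat N=|L|+2|U|$. Taking $v=\mathbf 1$ in (3.4) shows that (3.2) holds in the maximum norm with

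$$\theta=\frac{3\sigma}{2+3\sigma},$$

independently of $n$.

## 5. Concluding remarks

The convergence theorems of [8] all reduce to inequality (3.1), checked in a weighted maximum norm or in the Euclidean norm. Under their hypotheses, this inequality proves solvability, uniqueness and the error bound (3.2) together. As in [8], the conditions are sufficient ones, and the statements on parameters concern the bounds $\bar\delta$ and $\varrho$ rather than the observed number of iterations.

## References

[1] Z. Bai, *Modulus-based matrix splitting iteration methods for linear complementarity problems*, Numer. Linear Algebra Appl., 2010, 17(6), 917–933.

[2] W. M. G. van Bokhoven, *Piecewise-Linear Modelling and Analysis*, Technische Hogeschool Eindhoven, Eindhoven, 1981.

[3] D. Chazan and W. Miranker, *Chaotic relaxation*, Linear Algebra Appl., 1969, 2, 199–222.

[4] L. B. Ćirić and S. B. Prešić, *On Prešić type generalization of the Banach contraction mapping principle*, Acta Math. Univ. Comenianae, 2007, 76(2), 143–147.

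[5] R. W. Cottle, J. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[6] L. Cvetković, A. Hadjidimos and V. Kostić, *On the choice of parameters in MAOR type splitting methods for the linear complementarity problem*, Numer. Algorithms, 2014, 67(4), 793–806.

[7] J. Dong and M. Jiang, *A modified modulus method for symmetric positive-definite linear complementarity problems*, Numer. Linear Algebra Appl., 2009, 16(2), 129–143.

[8] X. Fang, Z. Gu and Z. Qiao, *Convergence of the two-point modulus-based matrix splitting iteration method*, J. Appl. Anal. Comput., 2023, 13(5), 2504–2521.

[9] J. Hu, *Estimates of $\|B^{-1}A\|_\infty$ and their applications*, Math. Numer. Sin., 1982, 4, 272–282.

[10] B. Kumar, A. K. S. Sengar and Deepmala, *Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review*, arXiv:2611.23948, 2026.

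[11] D. Li, L. Wang and Y. Liu, *A relaxation accelerated two-sweep modulus-based matrix splitting iteration method for solving linear complementarity problems*, arXiv:2012.00214, 2020.

[12] W. Li, *A general modulus-based matrix splitting method for linear complementarity problems of H-matrices*, Appl. Math. Lett., 2013, 26(12), 1159–1164.

[13] I. Marek and D. B. Szyld, *Comparison theorems for weak splittings of bounded operators*, Numer. Math., 1990, 58(1), 387–397.

[14] X. Peng, M. Wang and W. Li, *A relaxation two-sweep modulus-based matrix splitting iteration method for linear complementarity problems*, East Asian J. Appl. Math., 2019, 9(1), 102–121.

[15] H. Ren, X. Wang, X. Tang and T. Wang, *The general two-sweep modulus-based matrix splitting iteration method for solving linear complementarity problems*, Comput. Math. Appl., 2019, 77, 1071–1081.

[16] J. M. Varah, *A lower bound for the smallest singular value of a matrix*, Linear Algebra Appl., 1975, 11, 3–5.

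[17] R. S. Varga, *Matrix Iterative Analysis*, Prentice-Hall, Englewood Cliffs, 1962.

[18] S. Wu and C. Li, *Two-sweep modulus-based matrix splitting iteration methods for linear complementarity problems*, J. Comput. Appl. Math., 2016, 302, 327–339.
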